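# The Worst-Case Price of Time-Varying Fusion Weights in Event-Triggered Serverless Critic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the communication-error term in the convergence theory of FedCritic-MIMO can be reduced. The existing bound multiplies the mean squared tracking error by $p^{-2}$, where $p$ is the spectral gap of the interference-aware fusion weights. We work in the same fixed-policy, frozen-target model, with self-weights of at least one half. Suppose that the logarithm of each edge weight changes by at most $\omega(h)$ in $h$ rounds, for a bounded modulus of continuity $\omega$. We prove that the coefficient can be lowered to a constant times

$$1+\frac1p\sum_{h\ge1}\frac{\omega(h)^2}{h^2},$$

and that this order is optimal for every such modulus. The lower bound is attained by noise-free runs of the algorithm itself on a four-regular graph, with errors produced by its own trigger. It uses worst-case queue and interference summaries, a positive queue coefficient, and a sufficiently small gap, threshold, learning rate, and score floor. The law has a transition at Hölder exponent $1/2$, where a logarithm is necessary. Averaging the scores over $1/p$ rounds removes the gap from the coefficient.

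**Index Terms:** Serverless federated learning, event-triggered communication, time-varying consensus, lower bounds, maximal regularity.

## I. Introduction

In serverless federated learning, each base station (BS) mixes its model with public copies of its neighbors' models. Event triggering and sparsification save traffic by letting these copies lag behind. The acceptable lag depends on how strongly the network amplifies it.

Farajzadeh and Erol-Kantarci [1] study this mechanism for shared critics in multi-cell massive MIMO. Their method, FedCritic-MIMO, recomputes its fusion weights from measured interference in every round, and its trigger reacts to queue urgency. Their Theorem 1 bounds both disagreement and stationarity by optimization terms plus $O(p^{-2})$ times the mean squared tracking error.

We find the best possible coefficient. A fluctuating edge weight can turn an oscillating error into a steady flow in one direction, and these flows build disagreement along the network. Contributions from different time scales add. Moreover, a queue-aware trigger can itself generate errors that excite all these scales together.

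### A. Related Work

*1) Compressed and Event-Triggered Learning:* The public-copy recursion comes from Choco-SGD [2]. The threshold terms for SQuARM-SGD [3] and event-triggered gossip [4] contain the inverse square of the gap, for a fixed mixing matrix. Koloskova et al. [5] analyze changing weights with exact communication. Our noise and heterogeneity terms have their form.

*2) Consensus with Bounded Errors:* The event-triggered consensus radius in [6] is proportional to the inverse gap. Frasca et al. [7] obtain sharper spectral bounds for quantized consensus with a fixed matrix. Persistent oscillations of quantized averaging on bipartite graphs appear in [8].

*3) Non-Autonomous Maximal Regularity:* The dual of our linear estimate is a discrete form of Lions' maximal regularity problem. Sufficient conditions near half a time derivative are given in [9]–[11], and our Lemma 1 adapts the half-derivative energy method of [9], [10]. Counterexamples at Hölder exponent $1/2$ are due to Fackler [12] and, for divergence-form operators, Niebel [13]. Thus the exponent $1/2$ and the use of oscillating coefficients have precedents in that field.

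*4) Positioning of This Work:* In those counterexamples the forcing is chosen freely. A tracking error is much more constrained: it stays below the threshold, evolves with the models, and is reset by a transmission. Our main contribution is a matching lower bound under these constraints, for every modulus. It borrows Fournier's Rudin–Shapiro-type recursion [14] and first-order sigma-delta modulation [15].

### B. Contributions

- Under Assumption 1 below, we replace $p^{-2}$ by $O(1+D/p)$ in both bounds of [1], where $D=\sum_h\omega(h)^2/h^2$.
- We construct runs of the unmodified recursion that attain this order in both disagreement and stationarity. The runs use worst-case queue and interference summaries and the parameter ranges of Theorem 2.
- We evaluate the law for Hölder weights and give a smoothing rule that makes the coefficient independent of the gap.

## II. System Model

### A. Shared-Critic Recursion

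There are $N$ BSs on a fixed connected graph. BS $n$ has a frozen critic objective $F_n$, and $F=N^{-1}\sum_nF_n$. Its parameter $\psi_n^0$ and its public copy $y_n^{-1}$ both start at a common point $\psi^0$.

In round $t$, BS $n$ takes the gradient step $x_n^t=\psi_n^t-\eta g_n^t$. It transmits if and only if

$$\frac{\|x_n^t-y_n^{t-1}\|}{\|y_n^{t-1}\|+\epsilon_{\rm tr}}\big(1+\alpha_Q\bar Q_n^t+\alpha_I\bar I_n^t\big)\ge\tau. \tag{1}$$

A transmission adds the layer-wise top-$k$ part of the *discrepancy* $x_n^t-y_n^{t-1}$ to the public copy. Otherwise $y_n^t=y_n^{t-1}$.

Here $\bar Q_n^t\in[0,1)$ is the queue urgency. The neighbor relevances $\bar\kappa_{nb}^t\ge0$ sum to the interference intensity $\bar I_n^t<1$. As in the convergence analysis of [1], these summaries are inputs to the recursion. They define edge scores and weights by

$$s_{nb}^t=\epsilon_w+\bar\kappa_{nb}^t+\bar\kappa_{bn}^t,\qquad s_n^t=\sum_bs_{nb}^t,\qquad w_{nb}^t=\frac{\gamma s_{nb}^t}{\max\{s_n^t,s_b^t\}}, \tag{2}$$

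where $\epsilon_w>0$ is the score floor and $1-\gamma$ is the minimum self-weight. We assume $0<\gamma\le1/2$. The experiments in [1] use $\gamma=0.45$.

Let $\Lambda_t$ be the Laplacian of these weights, so that $0\preceq\Lambda_t\preceq I$. Stacking the BS variables as rows, fusion is

$$\psi^{t+1}=x^t-\Lambda_ty^t. \tag{3}$$

Write $\bar\psi^t$ for the network average, and put

$$e^t=x^t-y^t,\qquad \varepsilon_t^2=\frac1N\mathbb E\|e^t\|_{\rm F}^2,\qquad \mathcal E^t=\frac1N\sum_n\|\psi_n^t-\bar\psi^t\|^2.$$

The average over $0\le t<T$ is denoted by $\operatorname{avg}_T$, and $\Pi=I-\mathbf1\mathbf1^T/N$.

### B. Weight Variation

Fix $\Omega\ge1$. A *modulus* is a nondecreasing function $\omega:\{1,2,\ldots\}\to(0,\Omega]$ such that $\omega(h)/h$ is nonincreasing. A weight sequence *has modulus* $\omega$ if

$$|\log w_{nb}^{t+h}-\log w_{nb}^t|\le\omega(h)$$

for all edges, all $t\ge0$, and all $h\ge1$. Rule (2) always has the constant modulus $2\log(1+2/\epsilon_w)$. Define

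$$D=\sum_{h\ge1}\frac{\omega(h)^2}{h^2},\qquad \mathcal A=1+\frac Dp. \tag{4}$$

**Assumption 1.**

- **(A1)** Almost surely, the weights have modulus $\omega$, and $p\Pi\preceq\Lambda_t\preceq I$ for all $t$, where $p>0$.
- **(A2)** Each $F_n$ is $L$-smooth and bounded below, and $F\ge F^\star$.
- **(A3)** Conditionally on the past, the noises $g_n^t-\nabla F_n(\psi_n^t)$ have mean zero. Their second moments average to at most $\sigma_g^2$, and their network average has second moment at most $\sigma_{\rm av}^2$.
- **(A4)** For every $\psi$, $N^{-1}\sum_n\|\nabla F_n(\psi)-\nabla F(\psi)\|^2\le\zeta^2$.

The weights may depend on the current gradient noise. In the notation of [1], $p=1-\lambda_{\rm W}$.

## III. Reformulation as an Error-Amplification Problem

By (3), the disagreement caused directly by tracking errors follows

$$z^{t+1}=z^t-\Lambda_t(z^t-e^t). \tag{5}$$

We first treat $e^t$ as a free input.

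**Lemma 1** (Amplification bound). *Under (A1), every solution of (5) with $z^0=0$ satisfies*

$$\sum_{t=1}^T\|z^t\|^2\le C_\Omega\,\mathcal A\sum_{t=0}^{T-1}\|e^t\|^2,$$

*where $C_\Omega$ depends only on $\Omega$.*

*Proof:* See Appendix A.

For the converse, a trigger requires errors that are bounded at every node and time. On a ring with sites $0\le i<q$, let $\Theta_i=|i-q/2|-q/4$ be the zero-mean tent profile.

**Lemma 2** (Bounded errors sustain a slope). *There are absolute constants $c_0,C_0>0$ with the following property. Let $\omega\le1$ be a modulus, let $q\ge4$ be a power of two, and let $\beta,w_0\in(0,1]$. Then there are ring weights in $[w_0/2,2w_0]$ with modulus $\beta\omega$ and Laplacians $\Lambda_t^\circ$, a slope $a\in[c_0\beta\sqrt D,C_0]$, and vectors $z^t,u^t$ such that, for all $t\ge0$,*

$$z^{t+1}=z^t-\Lambda_t^\circ u^t,\quad \sum_iz_i^t=0,\quad \|z^t-a\Theta\|_\infty\le C_0,\quad\|u^t-a\Theta\|_\infty\le C_0.$$

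*Proof:* See Appendix B.

## IV. Tight Bounds for the Shared-Critic Recursion

### A. Improved Convergence Bound

**Theorem 1.** *Under Assumption 1, if $0<\eta\le p/(4L)$, then*

$$\operatorname{avg}_T\mathbb E\mathcal E^t\le\frac{3\eta^2\sigma_g^2}{p}+\frac{6\eta^2\zeta^2}{p^2}+3C_\Omega\,\mathcal A\operatorname{avg}_T\varepsilon_t^2 \tag{6}$$

*and*

$$\operatorname{avg}_T\mathbb E\|\nabla F(\bar\psi^t)\|^2\le\frac{2(F(\psi^0)-F^\star)}{\eta T}+L\eta\sigma_{\rm av}^2+L^2\operatorname{avg}_T\mathbb E\mathcal E^t. \tag{7}$$

*The weights need not come from (2), provided that (A1) holds.*

*Proof:* See Appendix C.

### B. Matching Runs of the Algorithm

To realize Lemma 2, we replace each ring site by two BSs that oscillate against each other. Queue urgency decides which of them transmits first, and this decides the sign of their average error. A suitable sequence of signs reproduces the required error on average. Small weight adjustments cancel the remaining drift.

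**Theorem 2.** *Fix $\gamma\in(0,1/2]$, $\alpha_Q>0$, $\alpha_I\ge0$, and $\Omega\ge1$. There is $c>0$, depending only on these four numbers, such that the following holds. Let $\omega$ be any modulus, let $L,\epsilon_{\rm tr}>0$, and let the positive parameters $p,\epsilon_w,\tau,\eta$ satisfy*

$$p\le c,\qquad\epsilon_w\le c,\qquad\tau\le c\sqrt p,\qquad\eta\le c\,\omega(1)p/L.$$

*Put $r=\tau\epsilon_{\rm tr}$. There are a four-regular graph with $\Theta(p^{-1/2})$ BSs, strongly convex objectives, and deterministic sequences $\bar Q_n^t,\bar\kappa_{nb}^t$ for which the run of (1)–(3) from $\psi^0=0$ has these properties:*

1. *Assumption 1 holds with $\sigma_g=\sigma_{\rm av}=0$ and $\zeta\le Lr$.*
2. *Every tracking error satisfies $\|e_n^t\|\le r$.*
3. *The disagreement and the gradient satisfy*

$$\liminf_{T\to\infty}\operatorname{avg}_T\mathcal E^t\ge c\,\mathcal Ar^2,\qquad \liminf_{T\to\infty}\operatorname{avg}_T\|\nabla F(\bar\psi^t)\|^2\ge cL^2\mathcal Ar^2. \tag{8}$$

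*The graph and objectives do not depend on $\eta$. The result holds in every dimension and for all top-$k$ budgets with $k\ge1$ in each layer.*

*Proof:* See Appendix D.

### C. The Optimal Coefficient

Call $K$ *admissible* for $(p,\omega)$ if, for all small enough $\eta$, every run satisfying Assumption 1 obeys

$$\limsup_T\operatorname{avg}_T\mathbb E\mathcal E^t\le o(1)+K\limsup_T\operatorname{avg}_T\varepsilon_t^2.$$

Here $o(1)$ vanishes as $\eta\to0$. This term and the range of $\eta$ may depend on the graph, the objectives, and all scalar parameters, but not on the summary sequences.

**Corollary 1.** *For $\alpha_Q>0$ and $p,\epsilon_w\le c$, the infimum of the admissible coefficients is $\Theta(\mathcal A)$, with constants depending only on $\gamma,\alpha_Q,\alpha_I,\Omega$. The same holds with $L^{-2}\|\nabla F(\bar\psi^t)\|^2$ in place of $\mathcal E^t$.*

*In particular, let $\omega(h)=\omega_0\min\{1,(h/H)^\alpha\}$, with $0<\omega_0\le1$ and an integer $H\ge1$. Up to constants that also depend on $\alpha$, the optimal coefficient is*

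$$1+\frac{\omega_0^2}{p}\times\begin{cases}H^{-2\alpha},&0\le\alpha<1/2,\\(1+\log H)/H,&\alpha=1/2,\\1/H,&1/2<\alpha\le1.\end{cases}$$

**Corollary 2.** *Replace each edge score in (2) by its average over the last $H$ rounds, taking $s_{nb}^t=s_{nb}^0$ for $t<0$. Suppose that (A2)–(A4) hold and that the resulting weights have gap at least $p$. Then Theorem 1 holds with tracking coefficient $O(1+1/(pH))$, where the constant depends only on $\epsilon_w$.*

*Proof of both corollaries:* See Appendix E.

**Remark 1.** Theorem 2 covers the values $\gamma=0.45$, $\alpha_Q=1$, and $\alpha_I=1.5$ used in [1]. It is a worst-case statement about large networks. It does not assert that the fading model and policies simulated there generate these summaries.

**Remark 2.** Like the theorem it improves, Theorem 1 is conditional on the tracking errors. Both results concern only the frozen critic objective.

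## V. Conclusion

Under Assumption 1, tracking errors enter the critic bounds with a coefficient of order at most $1+p^{-1}\sum_h\omega(h)^2/h^2$. In the regime of Theorem 2, the algorithm's own errors attain this order, so no finer analysis of its trigger can lower the worst-case coefficient. Smoothing the interference scores can lower it. Whether the same lower bound holds for every modulus when $\alpha_Q=0$ remains open.

## Appendix A: Proof of Lemma 1

It suffices to treat one parameter coordinate. Extend $\Lambda_t=\Lambda_0$ to $t<0$. Norms and inner products without a time index are summed over $t\in\mathbb Z$. Constants $C$ depend only on $K=e^\Omega$.

*1) Duality.* Let $f_t=z^t$ for $1\le t\le T$, and $f_t=0$ otherwise. Write $(Sv)_t=v_{t-1}$ and $\partial=S-I$. Solve

$$\partial v+\Lambda v=f$$

backward in time, with $v_t=0$ for $t\ge T$. Then $v_t\perp\mathbf1$, and $v_t$ decays geometrically as $t\to-\infty$. Summation by parts in (5) gives

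$$\|f\|^2=\sum_{t=0}^{T-1}\langle e^t,\Lambda_tv_t\rangle.$$

It therefore suffices to prove $\|\Lambda v\|^2\le C\mathcal A\|f\|^2$.

*2) Energy inequality.* Suppose that square-summable sequences satisfy $\partial a+\Lambda a=b$. We have $\langle\partial a,a\rangle=-\frac12\|\partial a\|^2$. Expanding $\|b-\partial a\|^2$ gives $\|\partial a\|^2\le\|\Lambda a\|^2+2\langle b,\partial a\rangle$. Since $\Lambda_t^2\preceq\Lambda_t$, it follows that

$$\langle\Lambda a,a\rangle\le2\langle b,Sa\rangle. \tag{A.1}$$

Factor $\Lambda_t=B^TA_tB$, where $B$ is the weighted incidence matrix at time zero and $A_t=\operatorname{diag}(w^t/w^0)$. Then

$$K^{-1}I\preceq A_t\preceq KI,\qquad\|A_{t+h}-A_t\|\le K\omega(h).$$

Put $u=Bv$. Combining (A.1) with $p\|v\|^2\le\langle\Lambda v,v\rangle$ yields

$$\|u\|^2\le4K\|f\|^2/p. \tag{A.2}$$

*3) Time differences.* Let $(\delta_hv)_t=v_{t+h}-v_t$. This sequence satisfies the same equation as $v$, with right side $(\delta_hf)_t-B^T(A_{t+h}-A_t)u_{t+h}$. By (A.1),

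$$K^{-1}\|\delta_hu\|^2\le2\langle\delta_hf,\delta_hSv\rangle+2K\omega(h)\|u\|\|\delta_hu\|.$$

Young's inequality gives

$$\|\delta_hu\|^2\le4K\langle\delta_hf,\delta_hSv\rangle+4K^4\omega(h)^2\|u\|^2. \tag{A.3}$$

Define

$$[a,b]=\sum_{h\ge1}c_h\langle\delta_ha,\delta_hb\rangle,\qquad c_h=\frac4{\pi(4h^2-1)}\le\frac1{h^2}.$$

The Fourier series of $|\sin(\theta/2)|$ gives $\sum_hc_h|e^{\jmath h\theta}-1|^2=|e^{\jmath\theta}-1|$, where $\jmath^2=-1$. Parseval's identity therefore implies

$$|[a,b]|\le\|a\|\|\partial b\|,\qquad|\langle a,\partial b\rangle|\le[a,a]^{1/2}[b,b]^{1/2}.$$

Summing (A.3) with weights $c_h$, we obtain

$$[u,u]\le C\big(\|f\|\|\partial v\|+D\|u\|^2\big).$$

The product rule also gives $[Au,Au]\le2K^2([u,u]+D\|u\|^2)$. Hence

$$\|\partial v\|^2=\langle f,\partial v\rangle-\langle Au,\partial u\rangle\le C\big(\|f\|\|\partial v\|+D\|u\|^2\big).$$

By Young's inequality and (A.2), $\|\partial v\|^2\le C\mathcal A\|f\|^2$. Since $\Lambda v=f-\partial v$, the lemma follows. ∎

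## Appendix B: Proof of Lemma 2

All constants in this appendix are absolute.

*1) Selecting the time scales.* Note that $D<2$. Let $J\ge1$ be the least integer with $16^J\ge5/D$, and put $\ell=4^J$. Then $\ell^2D\le80$. If $q<2\ell$, take constant weights $w_0$, $z=u=0$, and $a=\beta\sqrt D$. These choices work because $\|a\Theta\|_\infty\le5$. We may thus assume that $2\ell$ divides $q$.

Put $m_k=4^{-k}\omega(16^k)$. Grouping (4) between consecutive powers of $16$ gives

$$D/32\le\sum_{k\ge1}m_k^2\le2D.$$

The terms with $k>J$ contribute at most $16^{-J}/15\le D/75$.

Call $k\in\{1,\ldots,J\}$ *good* if $m_l\le2^{|l-k|}m_k$ for all $1\le l\le J$. For each $l$, an index $k$ maximizing $m_k2^{-|k-l|}$ is good, by the triangle inequality. It also satisfies $m_l\le2^{-|k-l|}m_k$. Summing the squares shows that

$$D_*=\sum_{k\ \rm good}m_k^2\ge\frac35\sum_{l\le J}m_l^2,\qquad\text{so}\qquad \frac D{110}\le D_*\le2D.$$

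Let $\omega_k=\omega(16^k)$ for good $k$, and $\omega_k=0$ otherwise. For good $k<l$, we have $\omega_k\le2^{k-l}\omega_l$ and $\omega_l16^{-l}\le2^{k-l}\omega_k16^{-k}$. Summing these geometric bounds on either side of $16^k=h$ gives

$$\sum_k\omega_k\min\{1,h16^{-k}\}\le4\omega(h),\qquad\sum_k\omega_k\le2. \tag{B.1}$$

Set $b_k=\omega_k4^{-k}/\sqrt{D_*}$, so that $\sum_kb_k^2=1$.

*2) A bounded superposition.* For real $i,t$, let $\chi_k=\exp\big(\jmath(2\pi4^{-k}i+16^{-k}t)\big)$. Following [14], start from $P_{J+1}=0$ and $R_{J+1}=1$, and define

$$P_k=P_{k+1}+b_k\chi_k\overline{R_{k+1}},\qquad R_k=R_{k+1}-b_k\chi_k\overline{P_{k+1}}.$$

The cross terms cancel, so $|P_k|^2+|R_k|^2=\prod_{l\ge k}(1+b_l^2)\le e$.

Let $\nabla$ and $\partial$ now denote forward unit differences in $i$ and $t$. Write $\nabla\chi_k=A_k\chi_k$ and $\partial\chi_k=B_k\chi_k$. Then

$$|A_k|\asymp4^{-k},\qquad|B_k|\asymp16^{-k},\qquad A_k^2/B_k=4\pi^2\jmath+O(4^{-k}).$$

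Define

$$V_k=\frac{b_k\chi_k\overline{R_{k+1}}}{A_kB_k},\qquad V=\operatorname{Re}\sum_{k=1}^JV_k,\qquad Y=\partial\nabla V.$$

Bernstein's inequality states that a trigonometric polynomial $g$ with frequencies in $[-\nu,\nu]$ satisfies $\|g'\|_\infty\le\nu\|g\|_\infty$. Apply it to the terms of

$$R_{k+1}=1-\sum_{l>k}b_l\chi_l\overline{P_{l+1}}.$$

Term $l$ has size $O(b_l)$, spatial frequencies $O(4^{-l})$, and temporal frequencies $O(16^{-l})$. Put $b_k'=\sum_{l>k}4^{k-l}b_l$. For $0\le j\le3$ and $0\le j'\le2$, not both zero, we obtain

$$\nabla^j\partial^{j'}R_{k+1}=O\big(4^{-k(j+2j')}b_k'\big).$$

Now $\nabla(\chi_kg)=\chi_k(A_k+(1+A_k)\nabla)g$, and similarly for $\partial$. Thus

$$\nabla^j\partial^{j'}V_k=A_k^{j-1}B_k^{j'-1}b_k\chi_k\big(\overline{R_{k+1}}+O(b_k')\big). \tag{B.2}$$

By Cauchy–Schwarz, $\sum_kb_kb_k'\le1/3$. Also $\sum_kb_k\chi_k\overline{R_{k+1}}=P_1$. Summing (B.2) therefore gives

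$$Y=\operatorname{Re}P_1+O(1)=O(1),\qquad\nabla^3V=\operatorname{Re}(4\pi^2\jmath P_1)+O(1)=O(1). \tag{B.3}$$

The function $Y$ is a combination of the products $\prod_k\chi_k^{s_k}$ with $s_k\in\{0,\pm1\}$. Their spatial frequencies are distinct multiples of $2\pi/\ell$ in $(-\pi,\pi)$. By Parseval's identity,

$$M=\frac1\ell\sum_{i=0}^{\ell-1}Y(i,t)^2$$

does not depend on $t$. Each $R_k$ has constant term $1$, so $\chi_k$ and $\overline{\chi_k}$ both have coefficient $b_k/2$ in $Y$. Hence $1/2\le M\le C$.

*3) Weights.* Let $\lambda=c_1\beta\sqrt{D_*}$ and $G=\lambda\,\partial V$. By (B.2), the $k$th term of $G$ is $O(c_1\beta\omega_k)$, and its time difference is $O(c_1\beta\omega_k16^{-k})$. For a small absolute $c_1>0$, (B.1) gives

$$|G|\le\tfrac12,\qquad|G(i,t+h)-G(i,t)|\le\tfrac12\beta\omega(h).$$

Let $\sigma_i=1$ for $i<q/2$, and $\sigma_i=-1$ otherwise. Give the edge $(i,i+1)$ the weight

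$$w_i^t=\frac{w_0}{1+\sigma_iG(i+1,t)}.$$

These weights have the required range and modulus.

*4) Trajectory.* Set $a=\lambda M$, which lies in the required range. Define $u^t$ by

$$u_0^t=aq/4,\qquad u_{i+1}^t-u_i^t=\big(1+\sigma_iG(i+1,t)\big)\nabla Y(i,t).$$

Since $\nabla G=\lambda Y$,

$$G(i+1,t)\nabla Y(i,t)=\nabla(GY)(i,t)-\lambda Y(i,t)^2.$$

The sum of this expression over $j$ consecutive sites is $-aj+O(1+\lambda\ell)=-aj+O(1)$. It is exactly $-aj$ when $\ell$ divides $j$. The two halves of the ring therefore cancel, so $u^t$ is well defined and $u^t=a\Theta+O(1)$.

Finally, put $z_i^t=a\Theta_i+w_0\nabla^3V(i-1,t)$. This vector sums to zero, and it equals $a\Theta+O(1)$ by (B.3). Because $w_i^t(u_{i+1}^t-u_i^t)=w_0\nabla Y(i,t)$,

$$-(\Lambda_t^\circ u^t)_i=w_0\nabla^2Y(i-1,t)=z_i^{t+1}-z_i^t.\qquad∎$$

## Appendix C: Proof of Theorem 1

Split $\Pi\psi^t=z^t+v^t$, where $z$ solves (5), $z^0=v^0=0$, and

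$$v^{t+1}=(I-\Lambda_t)(v^t-\eta\Pi g^t).$$

Pathwise, $\|v^{t+1}\|\le(1-p)\|v^t-\eta\Pi g^t\|$, and $v^t$ is determined by the past. By (A2) and (A4), the conditional mean of $\Pi g^t$ has squared norm at most $2N(L^2\mathcal E^t+\zeta^2)$. Thus (A3) and Young's inequality give

$$\frac{\mathbb E\|v^{t+1}\|^2}N\le(1-p)\frac{\mathbb E\|v^t\|^2}N+\frac{2\eta^2}p\big(L^2\mathbb E\mathcal E^t+\zeta^2\big)+\eta^2\sigma_g^2.$$

Sum over $t$, and apply Lemma 1 pathwise to $z$. For $X=\operatorname{avg}_T\mathbb E\mathcal E^t$, this yields

$$X\le2C_\Omega\mathcal A\operatorname{avg}_T\varepsilon_t^2+\frac{4\eta^2}{p^2}(L^2X+\zeta^2)+\frac{2\eta^2\sigma_g^2}p.$$

Since $4\eta^2L^2/p^2\le1/4$, (6) follows.

Fusion preserves the network average. The conditional mean of the average gradient is within $L\sqrt{\mathcal E^t}$ of $\nabla F(\bar\psi^t)$. As $\eta L\le1$, smoothness gives

$$\mathbb EF(\bar\psi^{t+1})\le\mathbb EF(\bar\psi^t)-\frac\eta2\mathbb E\|\nabla F(\bar\psi^t)\|^2+\frac{\eta L^2}2\mathbb E\mathcal E^t+\frac{L\eta^2}2\sigma_{\rm av}^2.$$

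Summation proves (7). ∎

## Appendix D: Proof of Theorem 2

Replacing $\omega$ by $\omega/\Omega$, we may assume $\omega\le1$. We construct a scalar example. In higher dimension, give each further coordinate the objective $L\psi^2/2$. These coordinates stay at zero, so top-$k$ transmits the whole discrepancy.

### 1) Constants and Graph

Choose $\theta\in(0,1/10)$ with $(1+\theta)^3\le(1-\theta)(1+\alpha_Q/2)$. Let $m$ be an integer that is large in terms of $\theta$ and $\gamma$, and put

$$w_0=m^{-3},\qquad\beta=(2000m^2)^{-1},\qquad r_0=r/(1+\theta)^2.$$

The constant $c$ is chosen after $m$. All constants hidden in $O(\cdot)$ below are absolute. We measure model values in units of $r_0$.

Let $q$ be the largest power of two with $4w_0/q^2\ge p$. For small $c$, we have $q\ge4$ and $w_0/p<q^2\le4w_0/p$.

Form a circular ladder with BSs $(i,+)$ and $(i,-)$ at each site $i\in\mathbb Z_q$. These two BSs are joined by a *rung* of weight $1/m$. The upper rail passes through $(i,+)$ for even $i$ and through $(i,-)$ for odd $i$. The lower rail passes through the other BSs. Rail weights will lie in $[w_0/4,4w_0]$.

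Take two copies of this ladder and join corresponding BSs. The result is the $q\times4$ torus. Both copies receive identical data, so the joining edges contribute nothing to (3). We follow one copy.

### 2) Realizing the Weights

Give each joining edge the score $1$. To obtain prescribed ladder weights $w_{nb}$ from (2), we must solve

$$s_{nb}=(w_{nb}/\gamma)\max\{s_n,s_b\},$$

where $s_n$ is $1$ plus three ladder scores. For $m\ge9/\gamma$, the right side maps scores in $(0,1/6]$ into that interval. On this domain, $\log s_n$ is $1/3$-Lipschitz in the logarithms of the scores, in the maximum norm.

The contraction principle gives a solution whose logarithms are $3/2$-Lipschitz in $\log w$. The joining weights equal $\gamma/s_n$, so their logarithms are $1/2$-Lipschitz in $\log w$. They therefore inherit the modulus of the ladder weights.

Multiply all scores by $\nu=\theta/(1+\alpha_I)$, which does not change the weights. For $\epsilon_w\le\nu w_0/4$, these scores arise from

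$$\bar\kappa_{nb}=\bar\kappa_{bn}=(\nu s_{nb}-\epsilon_w)/2\ge0.$$

Then $\bar I_n\le\nu<1$ and $\alpha_I\bar I_n\le\theta$.

Every weight is at least $w_0/4$, and the unweighted torus has gap at least $16/q^2$. Hence $\Lambda_t\succeq p\Pi$.

### 3) Controlling the Trigger

All public values will have magnitude at most $6q$. In the original units this is at most $6q\tau\epsilon_{\rm tr}\le\theta\epsilon_{\rm tr}$. By (1) and the choice of $\theta$:

- A BS with discrepancy of magnitude less than $1+\theta$ is silent if $\bar Q_n^t=0$.
- A BS with discrepancy of magnitude at least $1-\theta$ transmits if $\bar Q_n^t=1/2$.

Any transmission schedule that respects these two bounds is therefore produced by (1).

### 4) Objectives and Start

Let $F(\psi)=\frac L2(\psi-2)^2$ for $\psi\ge2$, and $F(\psi)=\frac L4(\psi-2)^2$ otherwise. Put

$$F_{i,\pm}(\psi)=F(\psi)\mp L\psi.$$

These functions are $L$-smooth and strongly convex. In the original units, $\zeta=Lr_0$.

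Keep every BS silent at first. All public values are zero, so fusion has no effect. The minus BSs stay at zero, while the plus BSs follow $x\mapsto x+\eta L(2-x/2)$. Let the plus BSs transmit when they first reach or exceed $1$.

Relabel that round as $t=0$, and use its weights in all earlier rounds. Write $\delta_i^t=y_{i,+}^t-y_{i,-}^t$. Every site is now in the *reset state*

$$e_{i,+}=e_{i,-}=0,\qquad1\le\delta_i\le1+3/m. \tag{D.1}$$

### 5) Target and Induction Hypothesis

Take $w^t,\Lambda_t^\circ,z^t,u^t$ from Lemma 2. Multiply $z^t$ and $u^t$ by $\min\{1,t/T_0\}/(40C_0)$, and call the results $z_*^t$ and $u_*^t$. Then $z_*^0=0$, and

$$\|z_*^t-u_*^t\|_\infty\le\tfrac1{20},\qquad\|\nabla z_*^t\|_\infty\le1,\qquad\|z_*^t\|_\infty\le q,$$

where $(\nabla v)_i=v_{i+1}-v_i$. Also

$$z_*^{t+1}=z_*^t-\Lambda_t^\circ u_*^t+\rho^t,$$

where $\rho^t$ sums to zero. Choose $T_0$ so large that $\|\rho^t\|_1\le w_0\beta\omega(1)/2$.

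Let $\bar x,\bar y,\bar e,\bar g\in\mathbb R^q$ denote the averages within each site. Let $\mu^t$ be the network average of $x^t$, and define

$$S^t=\sum_{0\le s<t}\big(\bar y^s-\mu^s\mathbf1-u_*^s\big).$$

We prove by induction that

$$|y_n^t-y_b^t|\le10\ \text{on edges},\quad\|S^{t+1}\|_\infty\le3m,\quad|x_n^t-\mu^t|\le q+2,\quad|\mu^t-2|\le4q. \tag{D.2}$$

These bounds hold at $t=0$. The estimates for round $t$ in Steps 6 and 7 use (D.2) only at earlier rounds, and Step 8 closes the induction.

The bounds imply $|x_n^t|\le6q$. Each public value is zero or a previous transmitted value, so the requirement of Step 3 holds. They also imply $\psi_n^{t+1}=x_n^t+O(1/m)$ and $|g_n^{t+1}|\le7qL$. For small $c$, the restriction on $\eta$ gives

$$14q^2\eta L\le w_0\beta\omega(1)/2. \tag{D.3}$$

The rails and the gradient thus move a BS by $O(w_0)$ per round:

$$x_{i,\pm}^{t+1}=x_{i,\pm}^t\mp\delta_i^t/m+O(m^{-3}). \tag{D.4}$$

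### 6) A Cycle with a Selectable Error Sign

Put $t_0=0$ and $t_k=(4k-1)m$ for $k\ge1$. Call $[t_k,t_{k+1})$ a *block*. Starting from (D.1), each site repeats three phases. All the estimates follow from (D.4).

**Phase 1.** Wait $m$ rounds. The discrepancies of the plus and minus BSs become $-1+O(1/m)$ and $1+O(1/m)$. Let exactly one of them transmit. Then $\delta_i=O(1/m)$. If the plus BS transmitted, then $\bar e_i=\frac12+O(1/m)$. Otherwise $\bar e_i=-\frac12+O(1/m)$.

**Phase 2.** Wait until the next $t_k$. This takes at most $4m$ rounds, each of which moves the models by $O(m^{-2})$. Throughout, $x_{i,+}-x_{i,-}=-1+O(1/m)$. At $t_k$, let the other BS transmit. Both errors are now $O(1/m)$, and $\delta_i=-1+O(1/m)$.

**Phase 3.** The difference $x_{i,+}-x_{i,-}$ now rises by $2/m+O(m^{-2})$ per round. Let both BSs transmit when it first reaches or exceeds $1$. This happens after $m+O(1)$ rounds, when both discrepancies have magnitude $1+O(1/m)$. For large $m$, the site is again in state (D.1).

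Because (D.1) is restored with the same bounds, the error constants do not grow from cycle to cycle. For large $m$, the schedule respects Step 3.

Each block ends with a Phase 2 of length $2m+O(1)$, and $\bar e_i=O(1/m)$ in the rest of the block. Hence

$$\sum_{t_k\le t<t_{k+1}}\bar e_i^t=\pm m+O(1), \tag{D.5}$$

with a sign that we can choose at each site. Choose plus if $S_i^{t_k}\ge0$, and minus otherwise.

### 7) Cancelling the Drift

Give the upper and lower rail edges between sites $i$ and $i+1$ the weights $w_i^t+d_i^t$ and $w_i^t-d_i^t$. The correction $d^t$ is zero except at $t_1,t_2,\ldots$.

Put $\tilde y_i=(-1)^i\delta_i/2$. Averaging (3) within sites gives

$$\bar x^{t+1}=\bar x^t-\Lambda_t^\circ\bar y^t-\nabla^T(d^t\,\nabla\tilde y^t)-\eta\bar g^{t+1},$$

where products of edge vectors are entrywise. Define the residual

$$\xi^t=\bar x^t-\mu^t\mathbf1-z_*^t+\Lambda_t^\circ S^t.$$

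Then $\xi^0=0$. With $\Pi$ now centering vectors in $\mathbb R^q$, direct substitution gives

$$\xi^{t+1}-\xi^t=(\Lambda_{t+1}^\circ-\Lambda_t^\circ)S^{t+1}-\rho^t-\eta\Pi\bar g^{t+1}-\nabla^T(d^t\,\nabla\tilde y^t).$$

The first term is $\nabla^T$ applied to $(w^{t+1}-w^t)\nabla S^{t+1}$, whose entries have magnitude at most $12mw_0\beta\omega(1)$. By taking partial sums, any zero-sum vector $v$ equals $\nabla^T\phi$ for some $\phi$ with $\|\phi\|_\infty\le\|v\|_1$. Apply this to the next two terms and use (D.3). We obtain

$$\xi^{t+1}-\xi^t=\nabla^T(\phi^t-d^t\,\nabla\tilde y^t),\qquad\|\phi^t\|_\infty\le13mw_0\beta\omega(1).$$

At $t_k$ with $k\ge1$, every $\delta_i$ is $-1+O(1/m)$, so every entry of $\nabla\tilde y^{t_k}$ has magnitude at least $1/2$. We can therefore define $d^{t_k}$ by

$$d^{t_k}\,\nabla\tilde y^{t_k}=\sum_{t_{k-1}\le s<t_k}\phi^s.$$

This is not circular, since Step 3 fixes the transmissions at $t_k$ independently of that round's weights.

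The choice of $\beta$ gives $\|d^{t_k}\|_\infty\le w_0\omega(1)/10$. The rail weights thus stay in $[w_0/4,4w_0]$, and each correction changes a log-weight by at most $\omega(1)/4$. Over $h$ rounds, a log-weight changes by at most

$$\beta\omega(h)+\omega(1)/2\le\omega(h).$$

Together with Step 2, this proves (A1).

At most one block of terms $\phi^s$ is uncancelled at any time. Thus $\|\xi^t\|_\infty\le w_0$. Since $\|\Lambda_t^\circ S^t\|_\infty=O(w_0m)$, it follows that

$$\|\bar x^t-\mu^t\mathbf1-z_*^t\|_\infty=O(m^{-2}). \tag{D.6}$$

### 8) Closing the Induction

By (D.6),

$$S^{t+1}-S^t=(z_*^t-u_*^t)-\bar e^t+O(m^{-2}).$$

By (D.5), a full block changes $S_i$ by an amount between $3m/4$ and $5m/4$, in the direction opposite to its starting sign. Hence $|S_i|\le5m/4$ at block boundaries. Within a block it changes by at most $5m/4$. This proves the bound on $S$.

Step 6 gives $|x_{i,\pm}-\bar x_i|\le1$ and $|e_{i,\pm}|\le2$. Together with (D.6), these prove the first and third bounds in (D.2).

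Finally, $|\psi_n^t-\mu^{t-1}|\le2q$, and $\mu^t-\mu^{t-1}$ is $-\eta$ times the average of $F'(\psi_n^t)$. This step has magnitude at most $1$. It points toward $2$ whenever $|\mu^{t-1}-2|>2q$. The last bound follows.

Thus the construction continues forever. In the original units, all tracking errors are at most $(1+\theta)r_0<r$.

### 9) Lower Bounds

Let $M^t=N^{-1}\sum_n|\psi_n^t-\bar\psi^t|$. In the last $m$ rounds of each block, every site is in Phase 2, so $M^{t+1}\ge1/3$. For $t\ge T_0$, (D.6) and Lemma 2 give

$$\psi_{i,\pm}^{t+1}-\bar\psi^{t+1}=\frac{a\Theta_i}{40C_0}+O(1).$$

The average of $|\Theta_i|$ is $q/8$. Therefore

$$M_*:=\liminf_T\operatorname{avg}_TM^t\ge\max\Big\{\frac1{12},\ \frac{aq}{320C_0}-O(1)\Big\}.$$

Since $a\ge c_0\beta\sqrt D$ and $q^2>w_0/p$, we have $M_*^2\ge c'\mathcal A$, where $c'>0$ depends only on $m$ and $\Omega$. The first bound in (8) follows from $\mathcal E^t\ge(M^t)^2$ and Jensen's inequality.

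For the second bound, note that $F'(\psi)=\frac L4\big(3(\psi-2)+|\psi-2|\big)$. The network average is bounded, so the time average of the mean gradient tends to zero:

$$\operatorname{avg}_T\Big[3(\bar\psi^t-2)+\frac1N\sum_n|\psi_n^t-2|\Big]\longrightarrow0.$$

The second term in the bracket is at least $M^t/2$. Hence $\liminf_T\operatorname{avg}_T(2-\bar\psi^t)\ge M_*/6$. Since $|F'(\psi)|\ge\frac L2|\psi-2|$, Jensen's inequality gives

$$\liminf_T\operatorname{avg}_T|F'(\bar\psi^t)|^2\ge L^2M_*^2/144.$$

Restoring the unit $r_0$ proves (8). ∎

## Appendix E: Proofs of Corollaries 1 and 2

Theorem 1 shows that $3C_\Omega\mathcal A$ is admissible for both criteria. Conversely, apply an admissible bound to the runs of Theorem 2 and let $\eta\to0$, keeping the graph and objectives fixed. This gives $Kr^2\ge c\mathcal Ar^2$. For the Hölder modulus,

$$D=\omega_0^2\Big(H^{-2\alpha}\sum_{h\le H}h^{2\alpha-2}+\sum_{h>H}h^{-2}\Big),$$

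which yields the three cases of Corollary 1.

For Corollary 2, raw scores lie in $[\epsilon_w,\epsilon_w+2]$. Their moving averages therefore change by at most $2\min\{1,h/H\}$ in $h$ rounds. By (2), the weights have modulus $(4/\epsilon_w)\min\{1,h/H\}$. Thus $D\le32/(\epsilon_w^2H)$, and Theorem 1 applies. ∎
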